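# Feedback stabilization of droplets in the conserved phase field system, uniformly in the sharp interface limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conserved phase field system with quartic potential and interface width $\varepsilon$, in a bounded domain of dimension $d=2$ or $3$. The target consists of $N$ equal spherical droplets which touch neither each other nor the boundary. For $N\ge2$ it is subject to Ostwald ripening. We stabilize it by a linear state feedback acting only in the heat equation, through $Nd+1$ sources supported in any open set not covered by the droplets. For small $\varepsilon$, the sources, the gain, the exponential rate and the size of the basin are independent of $\varepsilon$. The basin is a neighborhood in $L^1$ and in energy, with no condition on the shape or topology of the initial interface. The limit state is exponentially close to a droplet profile with the same mass, and is held by an exponentially small control. With fewer sources, no $\varepsilon$-independent linear feedback has these properties.

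## 1. Introduction

The conserved phase field system of Caginalp [5] couples the Cahn–Hilliard equation with an energy balance. We write it in the scaling in which interfaces have width $\varepsilon$ and surface tension of order one:

$$(\theta+l_0\varphi)_t-\Delta\theta=\sum_{j=1}^m u_j(t)\,b_j(x)\quad\text{in }(0,\infty)\times\Omega,\tag{1.1}$$

$$\varphi_t-\Delta\mu=0,\qquad \mu=-\varepsilon\Delta\varphi+\varepsilon^{-1}F'(\varphi)-\gamma_0\theta\quad\text{in }(0,\infty)\times\Omega,\tag{1.2}$$

$$\partial_\nu\theta=\partial_\nu\varphi=\partial_\nu\mu=0\ \text{ on }(0,\infty)\times\Gamma,\qquad(\varphi,\theta)(0)=(\varphi_0,\theta_0).\tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected open set with smooth boundary $\Gamma$, the constants $l_0,\gamma_0$ are positive, and $F(t)=(t^2-1)^2/4$. The controls $u_j$ are real valued, so they may heat or cool. They do not change the mass $\int_\Omega\varphi$.

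Barbu, Colli, Gilardi and Marinoschi [4] stabilized locally the stationary states that are close to constants, using controls in both equations. Later results include temperature boundary feedback for the linearized system [9], stabilization to trajectories by finitely many actuators [3], and stabilization of the isothermal equation and its discretizations [12]. In these works the interface width is fixed. For a sharp interface model, the one-phase Stefan problem with surface tension in a strip, local controllability is studied in [15].

Phase separation, however, is described by small $\varepsilon$. The linearized operator at a layered state has a uniform spectral lower bound [6], but linearization is accurate only if the interface moves by much less than $\varepsilon$. A basin obtained in this way disappears as $\varepsilon\to0$. The same limitation affects relaxation results for the uncontrolled Cahn–Hilliard equation in several dimensions; see [11] and the discussion in [7, Section 1.2]. Energy–dissipation estimates that go beyond linearization are known in one dimension [22] and for sharp interfaces [7, 17]. An $\varepsilon$-uniform stability inequality for the diffuse isoperimetric problem is proved in [19].

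We show that one feedback, computed from the sharp interface problem, holds an array of droplets in place for all small $\varepsilon$, against perturbations of size independent of $\varepsilon$. We know of no earlier stabilization result for this system that is uniform in this limit.

### 1.1 Main result

**Functional framework.** Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{w\in H^3(\Omega):\partial_\nu w=0\}$. The norms of $H$ and $V'$ are $\|\cdot\|$ and $\|\cdot\|_*$. We set

$$E_\varepsilon(\varphi)=\int_\Omega\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac{F(\varphi)}\varepsilon\Big),\qquad E_\varepsilon'(\varphi)=-\varepsilon\Delta\varphi+\frac{F'(\varphi)}\varepsilon,\qquad c_0=\int_{-1}^1\sqrt{2F}.$$

A *droplet configuration* is a union $D$ of $N\ge1$ balls $B(x_j,R)$ whose closures are disjoint and contained in $\Omega$. We put $\Sigma=\partial D$, and $\varphi_*=1$ in $D$, $\varphi_*=-1$ elsewhere. By Alexandrov's theorem, these are all the smooth stationary interfaces of the limit problem that do not meet $\Gamma$.

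For small $a=(a_0,\dots,a_N)\in\mathbb R\times(\mathbb R^d)^N$, let $\Sigma_a$ consist of the spheres with radius $R+a_0$ and centers $x_j+a_j$. In Section 1.2 we define a diffuse profile $U_{\varepsilon,a}$ with interface $\Sigma_a$. It is stationary up to an exponentially small error.

Fix $\theta_\infty\in\mathbb R$. A pair $(\varphi_0,\theta_0)\in V\times H$ is called *$\rho$-close to $D$* if

$$\|\varphi_0-\varphi_*\|_{L^1(\Omega)}+\|\theta_0-\theta_\infty\|\le\rho,\qquad E_\varepsilon(\varphi_0)\le c_0|\Sigma|+\rho .$$

This allows rough interfaces, holes and additional small droplets. The *closed loop system* is (1.1)–(1.3) with

$$u=K(\varphi-U_{\varepsilon,a},\,\theta-\theta_\infty),\qquad K\in\mathcal L(V'\times H;\mathbb R^m).$$

**Theorem 1.1.** *Let $D$ be a droplet configuration, let $\omega\subset\Omega$ be open with $\omega\not\subset\overline D$, and let $m=Nd+1$. There exist $b_1,\dots,b_m\in C_0^\infty(\omega)$, an operator $K$ and positive constants $\rho,k,c,C$ such that the following holds for all $0<\varepsilon\le\rho$ and $|a|\le\rho$.*

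*(i) The closed loop system has a stationary solution $(\varphi_\varepsilon,\theta_\varepsilon)$ with $\int_\Omega\varphi_\varepsilon=\int_\Omega U_{\varepsilon,a}$ and*

$$\|\varphi_\varepsilon-U_{\varepsilon,a}\|_{H^3(\Omega)}+\|\theta_\varepsilon-\theta_\infty\|_V\le Ce^{-c/\varepsilon}.$$

*(ii) If $(\varphi_0,\theta_0)$ is $\rho$-close to $D$ and $\int_\Omega\varphi_0=\int_\Omega U_{\varepsilon,a}$, then the quantity*

$$\mathcal D=\|\varphi-\varphi_\varepsilon\|_*^2+\|\theta-\theta_\varepsilon\|^2+\big|E_\varepsilon(\varphi)-E_\varepsilon(\varphi_\varepsilon)-(E_\varepsilon'(\varphi_\varepsilon),\varphi-\varphi_\varepsilon)_H\big|$$

*satisfies $\mathcal D(0)\le C$ and $\mathcal D(t)\le Ce^{-kt}\mathcal D(0)$ for all $t\ge0$.*

The mass condition only selects the set point: for small $\varepsilon$, every mass close to $\int_\Omega\varphi_*$ is attained by adjusting $a_0$.

The number of sources cannot be lowered, whatever their supports.

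**Theorem 1.2.** *If $m\le Nd$ and $b_1,\dots,b_m\in H$, there are no $K,\rho,k,c,C$ for which the conclusions of Theorem 1.1 hold.*

Since the basins have macroscopic size, they can be chained, in the spirit of [10]. Thus droplets can be carried over large distances at a cost independent of $\varepsilon$.

**Corollary 1.3.** *Let $D'$ be joined to $D$ by a continuous motion of the centers, through droplet configurations whose closures do not contain $\omega$. For every $\rho>0$ there are $\rho',T,C>0$ with the following property. For $\varepsilon\le\rho'$, every datum that is $\rho'$-close to $D'$ can be driven in time $T$ to a state that is $\rho$-close to $D$, by a heat source supported in $\omega$ and bounded by $C$.*

### 1.2 Preliminaries and plan of the paper

As in [4], we rescale the temperature to make the coupling symmetric. Replacing $\theta$ by $\sqrt{\gamma_0/l_0}\,(\theta-\theta_\infty)$, we may assume that $\theta_\infty=0$ and $l_0=\gamma_0=\gamma>0$.

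Fix $0<\delta<R/3$ such that the balls $\overline B(x_j,R+3\delta)$ are disjoint and lie in $\Omega$. Let $r$ be a smooth monotone truncation of the signed distance to $\Sigma_a$, positive inside the droplets. It equals that distance in the tube $\mathcal T=\{|r|<\delta\}$ and is locally constant at distances greater than $2\delta$. Put $\mathbf n=\nabla r$. Choose $\chi\in C_0^\infty(-\delta,\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\delta/2,\delta/2]$, and set

$$\kappa(r)=-\operatorname{div}(\chi(r)\mathbf n)=\chi(r)\frac{d-1}{R+a_0-r}-\chi'(r).$$

We define $U_{\varepsilon,a}=U(r)$, where $U$ and the constant $\bar\mu$ are the solution, given by Lemma A1, of

$$-\varepsilon U''+\varepsilon\kappa U'+\varepsilon^{-1}F'(U)=\bar\mu\quad\text{in }\mathbb R,\qquad U(0)=0.\tag{1.4}$$

Its mass is continuous in $a_0$ and equals $2N|B(0,R+a_0)|-|\Omega|+O(\varepsilon)$.

The proof has three parts.

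(i) Section 2 constructs the feedback from the nondecaying modes of the linearized sharp interface system, by the spectral method of [24] that is also used in [4].

(ii) Section 3 shows that this linear system describes the diffuse energy and its first variation in a neighborhood independent of $\varepsilon$.

(iii) Section 4 builds a Lyapunov functional and proves the results above.

Part (ii) is the main one. It uses a relative energy of the type in [14], the penalization method of [8, 1], and the scheme of harmonic approximation from [2]. The diffuse version of that scheme in [25] requires an excess larger than $\varepsilon^2$, whereas we must treat arbitrarily small perturbations. For this we build the excess on the exact curved profile (1.4) and use a first order elliptic system for the corresponding defect.

**Notation.** We write $p(t)=(1-t^2)/\sqrt2$ and $q(t)=\tanh(t/\sqrt2)$, so that $q'=p(q)$ and $\int_{\mathbb R} q'^2=c_0$. The surface measure on $\Sigma$ is $\delta_\Sigma$; thus $\eta\delta_\Sigma\in V'$ for $\eta\in L^2(\Sigma)$. On $V$, the symbol $\Delta$ denotes the weak Neumann Laplacian. The symbol $O(\varepsilon^\infty)$ means $O(\varepsilon^n)$ for every $n$, and $\varpi$ is the volume of the unit ball of $\mathbb R^{d-1}$.

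Let $e$ be the integrand of $E_\varepsilon$ and $\mathsf T=eI-\varepsilon\nabla\varphi\otimes\nabla\varphi$. For $\varphi\in W$ and Lipschitz fields $\mathbf v$ tangent to $\Gamma$,

$$\int_\Omega\mathsf T:\nabla\mathbf v=\int_\Omega\varphi\operatorname{div}(E'_\varepsilon(\varphi)\mathbf v).\tag{1.5}$$

**Tools.** We use four known results.

**(T1)** [21, 18] If $\varepsilon\to0$ and $E_\varepsilon(\varphi)$ is bounded, a subsequence converges in $H$ to some $\varphi'\in BV(\Omega;\{\pm1\})$, and $\liminf E_\varepsilon(\varphi)\ge\frac{c_0}2\int_\Omega|\nabla\varphi'|$. If $\varphi'=\varphi_*$ and $E_\varepsilon(\varphi)\to c_0|\Sigma|$, then $e\to c_0\delta_\Sigma$ and $\mathsf T\to c_0(I-\mathbf n\otimes\mathbf n)\delta_\Sigma$ as measures on $\overline\Omega$.

**(T2)** [25, Proposition 4.1 and Theorem 11.1] Let $\Delta v=F'(v)$ in $\mathbb R^d$, with $|v|\le1$. The ratio $L^{1-d}\int_{B(0,L)}(\frac12|\nabla v|^2+F(v))$ is nondecreasing in $L$. If its limit is at most $c_0\varpi$, then $v=\pm1$ or $v=q(\mathbf m\cdot x+t_0)$ with $|\mathbf m|=1$.

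**(T3)** [23] Let $\varepsilon\to0$, and let $\varphi\in W^{3,s}$, $s>d/2$, be uniformly bounded in a ball, with bounded energy and $E_\varepsilon'(\varphi)\to0$ in $W^{1,s}$. Along a subsequence, $e$ converges to $c_0$ times the weight of a stationary integral varifold. Up to a null set, its density is odd exactly on the reduced boundary between the limit phases.

**(T4)** (Lipschitz truncation; see [13, Section 6.6.3].) For $y\in C^1(\Sigma)$ there is a Lipschitz function $\zeta$ with $|\nabla\zeta|\le C$, $\|\zeta\|_\infty\le\|y\|_\infty$ and $|\{\zeta\ne y\}|\le C\int_{\{|\nabla y|>1\}}|\nabla y|$.

## 2. Stabilization of the linear sharp interface system

Let

$$J=\frac{c_0}4\Big(-\Delta_\Sigma-\frac{d-1}{R^2}\Big).$$

Formally, a perturbation $\varphi-\varphi_*\approx\eta\delta_\Sigma$ obeys

$$(\theta+\gamma\eta\delta_\Sigma)_t-\Delta\theta=\sum_j u_jb_j,\qquad\eta_t\delta_\Sigma=\Delta\mu,\qquad\mu+\gamma\theta=J\eta\ \text{ on }\Sigma.$$

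We shall need only the spectral data of this system.

Let $\mathcal N$ be the inverse of $-\Delta$ on elements of mean zero. On the space of pairs $(\eta,\vartheta)\in H^1(\Sigma)\times H$ with $\int_\Sigma\eta=\int_\Omega\vartheta=0$, consider the quadratic forms

$$\mathfrak a=\langle J\eta,\eta\rangle+\|\vartheta\|^2,\qquad\mathfrak b=\|\nabla\mathcal N(\eta\delta_\Sigma)\|^2+\|\nabla\mathcal N(\vartheta+\gamma\eta\delta_\Sigma)\|^2 .$$

The form $\mathfrak b$ is compact and positive definite, and $\mathfrak a+C\mathfrak b$ is coercive for large $C$ by Ehrling's lemma. Hence $\mathfrak a$ has a complete $\mathfrak b$-orthonormal system of eigenvectors $(\eta_i,\vartheta_i)_{i\ge1}$, with eigenvalues $\lambda_i\uparrow\infty$.

On each sphere, $J$ is negative on constants, zero on spherical harmonics of degree one, and positive on the higher ones. Therefore $N-1$ eigenvalues are negative (ripening), and $Nd$ vanish (translations, for which $J\eta_i=0$). Put $M=N(d+1)-1$ and

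$$\phi_i=\mathcal N(\eta_i\delta_\Sigma),\qquad\psi_i=\mathcal N(\vartheta_i+\gamma\eta_i\delta_\Sigma).$$

The eigenvalue equations say that $\vartheta_i=\lambda_i\psi_i$ and that $J\eta_i-\lambda_i(\phi_i+\gamma\psi_i)$ is constant on $\Sigma$. To account for the total heat, we add the index $0$, with $\lambda_0=0$, $\eta_0=0$, $\phi_0=0$, $\psi_0=1$. For all $i\ge0$,

$$-\Delta\phi_i=\eta_i\delta_\Sigma,\qquad-\Delta\psi_i=\lambda_i\psi_i+\gamma\eta_i\delta_\Sigma.\tag{2.1}$$

For $w,\vartheta\in V'$ we define

$$\xi_i(w,\vartheta)=\langle w,\phi_i\rangle+\langle\vartheta+\gamma w,\psi_i\rangle,\qquad\xi=(\xi_0,\dots,\xi_M).$$

If $\int_\Sigma\eta=0$, $\vartheta\in H$ and $\xi_i=\xi_i(\eta\delta_\Sigma,\vartheta)$, then

$$\lambda_i\xi_i=\langle J\eta,\eta_i\rangle+\lambda_i(\vartheta,\psi_i)_H,\qquad\langle J\eta,\eta\rangle+\|\vartheta\|^2=\frac{\xi_0^2}{|\Omega|}+\sum_{i\ge1}\lambda_i\xi_i^2.\tag{2.2}$$

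Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_M)$ and $\mathsf B_{ij}=(b_j,\psi_i)_H$.

**Proposition 2.1.** *For $m=Nd+1$ one can choose $b_1,\dots,b_m\in C_0^\infty(\omega)$ so that the pair $(-\Lambda,\mathsf B)$ is controllable.*

**Proof.** Fix an eigenvalue $\lambda\le0$. Suppose that $\psi=\sum_{\lambda_i=\lambda}z_i\psi_i$ vanishes in $\omega$. By (2.1), $\psi$ is analytic in the connected set $\Omega\setminus\overline D$, which meets $\omega$. So it vanishes there. Then $\psi\in H_0^1(D)$ solves $-\Delta\psi=\lambda\psi$ in $D$, whence $\psi=0$. It follows that $\sum z_i\eta_i=0$ and $\sum_{i\ge1} z_i\vartheta_i=0$, and thus all $z_i$ vanish.

Hence the functions $\psi_i$ with $\lambda_i=\lambda$ are linearly independent in $\omega$. There are at most $m$ of them, so the corresponding rows of $\mathsf B$ are independent for some choice of the $b_j$. In a large enough finite dimensional space of choices, this fails only on a proper algebraic subset. A generic choice therefore works for every $\lambda\le0$, which is the Hautus condition. $\square$

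We fix such $b_j$. Let $\mathsf S$ be the positive definite solution of the matrix Riccati equation, and let $K$ be the associated feedback:

$$\mathsf S\Lambda+\Lambda\mathsf S+\mathsf S\mathsf B\mathsf B^T\mathsf S=I,\qquad K(w,\vartheta)=-\mathsf B^T\mathsf S\,\xi(w,\vartheta).\tag{2.3}$$

Nothing in this construction involves $\varepsilon$.

## 3. The energy near the droplets

In this section all objects depend on the index of a sequence along which $(\varepsilon,a)\to0$. We omit the index, and constants may depend on the sequence. Let $\bar\varphi\in W$ satisfy $\|\bar\varphi-U_{\varepsilon,a}\|_{H^3}=O(\varepsilon^\infty)$, and put

$$\mathcal E(w)=E_\varepsilon(\bar\varphi+w)-E_\varepsilon(\bar\varphi)-(E_\varepsilon'(\bar\varphi),w)_H,\qquad G(w)=E_\varepsilon'(\bar\varphi+w)-E_\varepsilon'(\bar\varphi).$$

**Theorem 3.1.** *Let $w\in V$ and $\tau>0$ satisfy $\|w\|_*\to0$, $\limsup\mathcal E(w)\le0$ and $\|w\|_*=O(\tau)$.*

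*(a) If $\mathcal E(w)\le C\tau^2$, there is $\eta\in H^1(\Sigma)$ such that, along a subsequence,*

$$w/\tau\to\eta\delta_\Sigma\ \text{ strongly in }V',\qquad\liminf\mathcal E(w)/\tau^2\ge\tfrac12\langle J\eta,\eta\rangle .$$

*(b) If $w\in W$ and $G(w)/\tau\rightharpoonup g_0$ in $V$, then $\mathcal E(w)=O(\tau^2)$, and every limit $\eta$ in (a) satisfies $J\eta=g_0$ on $\Sigma$.*

No relation between $\tau$ and $\varepsilon$ is assumed. This is the source of the uniformity in Theorem 1.1.

### 3.1 Excess and height

We call a sequence $\varphi\in W$ *regular* if $\varphi\to\varphi_*$ in $L^1(\Omega)$, $E_\varepsilon(\varphi)\to c_0|\Sigma|$, and $E_\varepsilon'(\varphi)$ is bounded in $V$. By Lemma A2, such a sequence is uniformly bounded and converges uniformly away from $\Sigma$. In Sections 3.1 and 3.2, $\varphi$ is regular and

$$w=\varphi-U_{\varepsilon,a},\qquad g=E'_\varepsilon(\varphi)-\bar\mu,\qquad\mathcal E=E_\varepsilon(\varphi)-E_\varepsilon(U_{\varepsilon,a})-\bar\mu\int_\Omega w .$$

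These differ by $O(\varepsilon^\infty)$ from the corresponding quantities centered at $\bar\varphi$.

In these two subsections we write $\Sigma,R$ for $\Sigma_a,R+a_0$, and identify the spheres by similarities. This does not affect limits, because the trace operators from $V$ to $L^2(\Sigma_a)$ converge in norm. In $\mathcal T$ we use coordinates $x=s+r\mathbf n(s)$, $s\in\Sigma$, so that $dx=j\,dr\,ds$ with $j=(1-r/R)^{d-1}$.

Lemma A1 provides functions $P$ and $\hat\kappa$ with $P(U)=\varepsilon U'$, $\hat\kappa(U)=\kappa$ and

$$F'-\varepsilon\bar\mu=PP'-\varepsilon\hat\kappa P.\tag{3.1}$$

Let $\Psi$ be a primitive of $P$. We introduce

$$\mathbf z=\varepsilon\nabla\varphi-P(\varphi)\mathbf n\ \text{ in }\mathcal T,\qquad e_P=\frac\varepsilon2|\nabla\varphi|^2+\frac{P(\varphi)^2}{2\varepsilon},$$

and denote by $\mathbf z^\top$ the part of $\mathbf z$ orthogonal to $\mathbf n$. The *excess* is

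$$\mathcal X=\int_\Omega\big(e_P-\chi\mathbf n\cdot\nabla\Psi(\varphi)\big)=\int_\Omega\Big(\chi\frac{|\mathbf z|^2}{2\varepsilon}+(1-\chi)e_P\Big).$$

In $\mathcal T$ its integrand dominates both $|\mathbf z|^2/4\varepsilon$ and $|\mathbf z^\top|^2/2\varepsilon$. On the normal segment through $s$ we define the excess and the *height*

$$X(s)=\frac1\varepsilon\int_{-\delta}^\delta|\mathbf z|^2dr,\qquad y(s)=\frac2{c_0}\int_{-\delta}^\delta\big(\Psi(\varphi)-\Psi(U)\big)dr .$$

Thus $\int_\Sigma X\le C\mathcal X$. Finally, put $\sigma^2=\mathcal X+\|y\|_{L^2(\Sigma)}^2$.

**Proposition 3.2.** *We have $\sigma\to0$. If $\varepsilon^{11}\le\tau\to0$ and $\sigma=O(\tau)$, there is $\eta\in H^1(\Sigma)$ such that, along a subsequence, $y/\tau\to\eta$ in $L^2(\Sigma)$, $w/\tau\to\eta\delta_\Sigma$ in $V'$, and*

$$\liminf\frac{\mathcal X}{\tau^2}\ge\frac{c_0}8\int_\Sigma|\nabla\eta|^2,\qquad\frac{\mathcal E-\mathcal X}{\tau^2}\to-\frac{c_0(d-1)}{8R^2}\int_\Sigma\eta^2 .$$

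*If also $g/\tau\rightharpoonup g_0$ in $V$, then $J\eta=g_0$ on $\Sigma$.*

**Proof.** *Step 1. The energy identity.* Put

$$Y(r,t)=(\kappa(r)-\hat\kappa(t))P(t),\qquad\mathcal V=\int_{U(r)}^{\varphi}Y(r,t)\,dt.$$

By Lemma A1, $Y$ is uniformly Lipschitz in $t\in[-2,2]$. The excess of $U_{\varepsilon,a}$ is $O(\varepsilon^\infty)$. So (3.1) and an integration by parts give

$$\mathcal E=\mathcal X+\int_\Omega\mathcal V+O(\varepsilon^\infty).\tag{3.2}$$

Since $\mathcal E\to0$ and $|\mathcal V|\le C|w|$, we get $\mathcal X\to0$. By Lemma A2,

$$\varphi(\cdot,s)\to\operatorname{sgn}r\quad\text{in }L^2(-\delta,\delta),\text{ uniformly in }s.\tag{3.3}$$

Hence $\|y\|_\infty\to0$ and $\sigma\to0$. Outside $\mathcal T$ we have $w^2+|\mathcal V|\le CP(\varphi)^2+O(\varepsilon^\infty)$, so

$$\int_{\Omega\setminus\mathcal T}(w^2+|\mathcal V|)\le C\varepsilon\mathcal X+O(\varepsilon^\infty).\tag{3.4}$$

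*Step 2. Normal segments.* All estimates in this step are uniform in $s$. Let $-h(s)$ be the largest zero of $\varphi(\cdot,s)$. Then $\|h\|_\infty\to0$. Put $U_h=U(r+h)$, $v=\varphi-U_h$ and $t=(r+h)/\varepsilon$. We have

$$\frac{dv}{dt}=P(U_h+v)-P(U_h)+\mathbf z\cdot\mathbf n,\qquad v|_{t=0}=0,\qquad\int|\mathbf z|^2dt=X .$$

The difference quotient of $P$ here is $-\sqrt2(q(t)+v/2)+o(1)$. As long as $|v|\le1/2$, it is bounded, at most $-1/2$ for large $t$, and at least $1/2$ for large $-t$. We integrate from $t=0$ in both directions. A continuity argument gives $\beta_0>0$ such that

$$\|v\|_\infty^2+\int v^2dt\le CX\qquad\text{if }X\le\beta_0 .$$

Call such segments *good*. On them, for every fixed Lipschitz function $\phi(r)$,

$$\|\varphi-q\|_\infty+\|\phi P(\varphi)-\phi(0)q'\|_{L^2(dt)}\le C\sqrt X+o(1).\tag{3.5}$$

We claim that on every segment, for all $\phi\in H^1(-\delta,\delta)$,

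$$\Big|\int w\phi\,dr-y\phi(0)\Big|+\Big|\int(\Psi(\varphi)-\Psi(U))\phi\,dr-\frac{c_0}2y\phi(0)\Big|\le o(1)(|y|+\sqrt X)\|\phi\|_{H^1},\tag{3.6}$$

$$\int\mathcal Vj\,dr=-\frac{c_0(d-1)}{8R^2}y^2+o(1)(y^2+X),\qquad\int\big(|\mathcal V|+Y(r,\varphi)^2\big)dr\le C(y^2+X).\tag{3.7}$$

If $X>\beta_0$, both follow from (3.3). On a good segment, $\int|v|\,dr\le C\sqrt{\varepsilon X}$, and

$$U_h-U=\int_0^hU'(r+\ell)\,d\ell,\qquad\Psi(U_h)-\Psi(U)=\int_0^h\varepsilon U'(r+\ell)^2d\ell .$$

The measures $U'dr$ and $\varepsilon U'^2dr$ concentrate at $0$, with limiting masses $2$ and $c_0$. Hence $y=(2+o(1))h+O(\sqrt{\varepsilon X})$, and (3.6) follows. Next,

$$\int_U^{U_h}Y(r,t)\,dt=\int_0^h\big(\kappa(r)-\kappa(r+\ell)\big)\varepsilon U'(r+\ell)^2d\ell ,\qquad\kappa'(0)=\frac{d-1}{R^2}.$$

Between $U_h$ and $\varphi$ we have $|Y|\le C(|h|\varepsilon U_h'+|v|)$. The rest of $\mathcal V$ therefore has integral $O(\varepsilon(h^2+X))$. This proves (3.7).

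Integrating over $\Sigma$ and using (3.2) and (3.4), we obtain

$$\|w-y\delta_\Sigma\|_*=o(\tau),\qquad\mathcal E=\mathcal X-\frac{c_0(d-1)}{8R^2}\int_\Sigma y^2+o(\tau^2).\tag{3.8}$$

*Step 3. Compactness.* From $P(\varphi)^2/\varepsilon=\partial_r\Psi(\varphi)-P(\varphi)\,\mathbf z\cdot\mathbf n/\varepsilon$ we get

$$\frac1\varepsilon\int P(\varphi)^2dr\le C(1+X).\tag{3.9}$$

Consider the two tangent fields

$$\frac{c_0}2\nabla y=\frac1\varepsilon\int\Big(1-\frac rR\Big)P(\varphi)\mathbf z^\top dr,\qquad\mathbf A:=\int\chi\Big(1-\frac rR\Big)^{d-2}\varphi_r\,\mathbf z^\top dr .$$

Since $\varepsilon\varphi_r=P(\varphi)+\mathbf z\cdot\mathbf n$, (3.5) and (3.9) give, on every segment,

$$|\nabla y|+|\mathbf A|\le C(\sqrt X+X),\qquad\Big|\mathbf A-\frac{c_0}2\nabla y\Big|\le o(1)\sqrt X+CX.\tag{3.10}$$

By the first bound, $y|y|/\tau^2$ is bounded in $W^{1,1}(\Sigma)$. Hence a subsequence of $y/\tau$ converges in $L^2(\Sigma)$ to some $\eta$. For $\beta\le\beta_0$, the Cauchy–Schwarz inequality with weight $j$, together with (3.5) and (3.10), yields

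$$\frac{c_0}8\int_{\{X\le\beta\}}|\nabla y|^2\le(1+C\sqrt\beta+o(1))\mathcal X,\qquad\int_{\{X>\beta\}}|\nabla y|\le C_\beta\mathcal X=o(\tau).$$

Thus $\eta\in H^1(\Sigma)$. Weak lower semicontinuity, followed by $\beta\to0$, gives the lower bound for $\mathcal X$. The remaining convergences follow from (3.8).

*Step 4. The first variation.* Assume $\|g\|_V=O(\tau)$. In $\{\pm r\ge\delta/4\}$, the function $v=\varphi-U(\pm\infty)$ solves $-\varepsilon\Delta v+\varepsilon^{-1}c(x)v=g$ with $c(x)\ge1$. We test with $\psi^2v$, where $\psi$ vanishes for $|r|\le\delta/4$, equals $1$ for $|r|\ge\delta/2$, and is exponential in between, so that $\varepsilon|\nabla\psi|\le\psi/2+O(\varepsilon^\infty)$. We find

$$\int_{\{|r|\ge\delta/2\}}e_P\le C\varepsilon\|g\|^2+O(\varepsilon^\infty)=o(\tau^2).\tag{3.11}$$

By (3.1), $\operatorname{div}(e_PI-\varepsilon\nabla\varphi\otimes\nabla\varphi)=(g+\hat\kappa P)\nabla\varphi$. We test this with $\zeta(s)\chi\mathbf n$, where $\zeta$ is Lipschitz. For $|r|\le\delta/2$ we have

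$$e_P=P\varphi_r+|\mathbf z|^2/2\varepsilon,\qquad\varepsilon\nabla\varphi\cdot(\nabla\mathbf n)\nabla\varphi=O(|\mathbf z|^2/\varepsilon).$$

Using (3.11) elsewhere, we get

$$\int_\Sigma\mathbf A\cdot\nabla\zeta+\int_\Omega\zeta\chi\,Y(r,\varphi)\varphi_r=\int_\Omega\zeta\chi g\varphi_r+O(\tau^2)\|\zeta\|_\infty .$$

Now $Y(r,\varphi)\varphi_r=\partial_r\mathcal V-\kappa'(r)(\Psi(\varphi)-\Psi(U))$. We integrate by parts in $r$ in the terms containing $\partial_r\mathcal V$ and $g\varphi_r$, and apply (3.3), (3.6) and (3.7). Uniformly in $\zeta$,

$$\int_\Sigma\Big(\mathbf A\cdot\nabla\zeta-\frac{c_0(d-1)}{2R^2}y\zeta-2g\zeta\Big)=o(\tau)\|\zeta\|_{L^2(\Sigma)}+O(\tau^2)\|\zeta\|_\infty.\tag{3.12}$$

For fixed smooth $\zeta$, divide by $\tau$ and use (3.10). The limit is $J\eta=g_0$. $\square$

As a consequence, for some $C$ and all large indices,

$$\tfrac12\sigma^2\le\mathcal E+C\|w\|_*^2+C\varepsilon^{22}.\tag{3.13}$$

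Indeed, the proposition with $\tau=\sigma+\varepsilon^{11}$ gives $\mathcal E=O(\tau^2)$. If (3.13) failed, a subsequence would have $\|w\|_*+\varepsilon^{11}=o(\sigma)$ and $\mathcal E<\sigma^2/2$. But then $\eta=0$, so $\mathcal E=(1+o(1))\sigma^2$, a contradiction.

### 3.2 Control of the excess by the chemical potential

**Proposition 3.3.** *Every regular sequence satisfies $\sigma\le C(\|g\|_V+\|w\|_*+\varepsilon^{11})$.*

**Proof.** Otherwise, with $\tau=\sigma$, a subsequence satisfies $\|g\|_V+\|w\|_*+\varepsilon^{11}=o(\tau)$. Proposition 3.2 then gives

$$\|y\|_{L^2(\Sigma)}=o(\tau),\qquad\mathcal X=(1+o(1))\tau^2.\tag{3.14}$$

We shall prove that $\mathcal X=o(\tau^2)$.

*Step 1. Large values of $\mathbf z$ are negligible.* We show that

$$\int_{\mathcal T}|\mathbf z|^3=o(\varepsilon\tau^2).\tag{3.15}$$

Let $d\mathfrak m=\varepsilon^{-1}|\mathbf z|^2dx$ on $\mathcal T$, so that $\mathfrak m(\mathcal T)\le4\mathcal X$. Since $\mathbf z$ is bounded, it suffices to prove $\mathfrak m(\mathcal S)=o(\tau^2)$ for $\mathcal S=\{|\mathbf z|\ge\beta\}$ and each fixed $\beta>0$.

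By Lemma A2(i)–(ii), the points of $\mathcal S$ approach $\Sigma$ uniformly. Moreover, there is $b\in(0,\beta^2/16)$ with $\mathfrak m(B(x,\varepsilon))\ge b\varepsilon^{d-1}$ for all $x\in\mathcal S$. Let $\varrho_x$ be the largest $\varrho\le\delta/2$ such that $\mathfrak m(B(x,\varrho))\ge b\varrho^{d-1}$. Then $\varepsilon\le\varrho_x\to0$ uniformly. We claim that

$$\sup_{x\in\mathcal S}\varrho_x^{1-d}\,\mathfrak m(\mathcal S\cap B(x,5\varrho_x))\to0.\tag{3.16}$$

Take any points $x\in\mathcal S$ converging to some $x_*\in\Sigma$, and apply Lemma A2(iii) with $\varrho=\varrho_x$. There we may replace $p$ by $P$, since $|P-p|\le C\varepsilon$. Thus

$$\varrho^{1-d}\mathfrak m(B(x,L\varrho))\to|\mathbf m-\mathbf n(x_*)|^2I(L).$$

The limit is at least $b$ for $L=1$, so $I\not\equiv0$. It is at most $bL^{d-1}$ for $L>1$, so $|\mathbf m-\mathbf n(x_*)|^2\le b$. Consequently $|P(\varphi)||\mathbf m-\mathbf n|\le\beta/2$ in $B(x,5\varrho)$. On $\mathcal S\cap B(x,5\varrho)$ we therefore have $|\mathbf z|\le2|\varepsilon\nabla\varphi-P(\varphi)\mathbf m|$, and Lemma A2(iii) gives (3.16).

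By Vitali's lemma, $\mathcal S$ is covered by the fivefold enlargements of disjoint balls $B(x,\varrho_x)$. Summing (3.16) over these balls gives $\mathfrak m(\mathcal S)\le o(1)\mathfrak m(\mathcal T)/b$.

*Step 2. A first order system.* Differentiating the definition of $\mathbf z$ shows that the matrix $\varepsilon\partial_iz_k-P'(\varphi)n_iz_k$ is symmetric. By (3.1),

$$\varepsilon\operatorname{div}\mathbf z+P'(\varphi)\,\mathbf z\cdot\mathbf n=-\varepsilon g+\varepsilon Y(r,\varphi)\qquad\text{for }|r|\le\delta/2 .$$

In the rest of $\mathcal T$ the last term is replaced by $O(\varepsilon|P(\varphi)|)$. Set

$$\mathbf f=\chi\mathbf z,\qquad\mathsf D_i=\varepsilon\partial_i+\sqrt2\varphi n_i,\qquad\mathsf D_i^*=-\varepsilon\partial_i+\sqrt2\varphi n_i .$$

We have $P'(\varphi)=-\sqrt2\varphi+o(1)$ and $\int_{\mathcal T}|\mathbf z|^2=O(\varepsilon\tau^2)$. By (3.7) and (3.11), the functions $\sum_i\mathsf D_i^*f_i$ and $\mathsf D_if_k-\mathsf D_kf_i$ are therefore $o(\sqrt\varepsilon\,\tau)$ in $H$.

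We now use the Weitzenböck computation for these operators, familiar from [26]. Integration by parts gives

$$\sum_{i,k}\|\mathsf D_if_k\|^2=\frac12\sum_{i,k}\|\mathsf D_if_k-\mathsf D_kf_i\|^2+\Big\|\sum_i\mathsf D_i^*f_i\Big\|^2+\sum_{i,k}\int f_k[\mathsf D_i^*,\mathsf D_k]f_i .$$

The commutator equals $-\sqrt2\varepsilon(\partial_i(\varphi n_k)+\partial_k(\varphi n_i))$. After summation, the last integrand is

$$-2\sqrt2\,P(\varphi)(\mathbf f\cdot\mathbf n)^2+O(|\mathbf z|^3+\varepsilon|\mathbf z|^2).$$

Moreover $P(\varphi)\ge-C\varepsilon^{1/2}$. In view of (3.11) and (3.15), the function

$$Z(s)=\frac1\varepsilon\int\Big(|\varepsilon\partial_r\mathbf f+\sqrt2\varphi\mathbf f|^2+|P(\varphi)|(\mathbf f\cdot\mathbf n)^2+|\mathbf z|^3+(1-\chi^2)|\mathbf z|^2\Big)dr$$

satisfies $\int_\Sigma Z=o(\tau^2)$.

*Step 3. Two bounds on segments.* In the variable $t$,

$$\int|\mathbf f'+\sqrt2\varphi\mathbf f|^2dt=\int\big(|\mathbf f'|^2+(2\varphi^2-\sqrt2\varphi')|\mathbf f|^2\big)dt,$$

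and $2\varphi^2-\sqrt2\varphi'\ge1-C(|P(\varphi)|+|\mathbf z|)$. By Hölder's inequality and (3.9),

$$X\le CZ+C\int|P(\varphi)||\mathbf z|^2dt\le CZ+C(1+X)^{1/3}Z^{2/3}.$$

Thus $X\le C_\beta Z$ wherever $X>\beta$, and

$$\int_{\{X>\beta\}}(1+X)=o(\tau^2)\qquad\text{for every }\beta>0.\tag{3.17}$$

Now let $X\le\beta$, with $\beta$ small. The operator $d/dt+\sqrt2q$ has kernel spanned by $q'$, and it is bounded below in $L^2(\mathbb R)$ on the orthogonal complement of $q'$. By (3.5),

$$\mathbf f=\mathbf c\,q'+\mathbf f_1,\qquad\mathbf c\in\mathbb R^d,\qquad\|\mathbf f_1\|_{L^2(dt)}^2\le CZ+C(\beta+o(1))X .$$

The second term of $Z$ gives $(\mathbf c\cdot\mathbf n)^2\le C(Z+\|\mathbf f_1\|_{L^2(dt)}^2)$. The formula for $\nabla y$ and (3.5) give

$$|\nabla y-2\mathbf c^\top|^2\le CZ+C(\beta+o(1))X.$$

Since $X\le C(|\mathbf c|^2+\|\mathbf f_1\|^2_{L^2(dt)}+Z)$, we conclude that

$$X\le C(Z+|\nabla y|^2)\qquad\text{where }X\le\beta,\tag{3.18}$$

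with $C$ independent of the small number $\beta$.

*Step 4. Conclusion.* Let $\zeta$ be the Lipschitz truncation (T4) of $y$, and put $\Sigma'=\{\zeta\ne y\}\cup\{X>\beta\}$. By (3.10) and (3.17), $\int_{\Sigma'}(1+X)=o(\tau^2)$. Hence $\|\zeta\|_{L^2(\Sigma)}=o(\tau)$ by (3.14), while $\|\zeta\|_\infty\to0$. So (3.12) gives

$$\int_\Sigma\mathbf A\cdot\nabla\zeta=o(\tau^2).$$

The contribution of $\Sigma'$ is $o(\tau^2)$. Almost everywhere outside $\Sigma'$ we have $\nabla\zeta=\nabla y$, and by (3.10)

$$\mathbf A\cdot\nabla\zeta\ge\frac{c_0}2|\nabla y|^2-(C\sqrt\beta+o(1))X .$$

Therefore $\int_{\Sigma\setminus\Sigma'}|\nabla y|^2\le(C\sqrt\beta+o(1))\tau^2$. By (3.18) and (3.11), the same bound holds for $\mathcal X$. Since $\beta$ is arbitrarily small, this contradicts (3.14). $\square$

### 3.3 Proof of Theorem 3.1

By (T1), the hypotheses imply that $\varphi=\bar\varphi+w\to\varphi_*$ in $H$, $E_\varepsilon(\varphi)\to c_0|\Sigma|$ and $\mathcal E(w)\to0$. Passing to subsequences, we distinguish three cases.

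*Case 1: $\tau$ is bounded away from zero.* Then (a) holds with $\eta=0$, and $\mathcal E(w)=O(\tau^2)$. For (b), subtract the identities (1.5) for $\varphi$ and $\bar\varphi$. By (T1), $\int_\Omega\varphi\operatorname{div}(G(w)\mathbf v)\to0$ for smooth compactly supported $\mathbf v$. Thus $\int_\Omega\varphi_*\operatorname{div}(g_0\mathbf v)=0$, which means that $g_0=0$ on $\Sigma$.

*Case 2: $\varepsilon^{11}\le\tau\to0$.* In (b) the sequence $\varphi$ is regular. Proposition 3.3 gives $\sigma=O(\tau)$, and Proposition 3.2 gives the conclusion.

In (a) we first replace $\varphi$ by a regular sequence. We have $\int_\Omega|\nabla\varphi'|\ge\int_\Omega\kappa(r)\varphi'$ for $\varphi'\in BV(\Omega)$, with equality for $\varphi_*$ when $a=0$. By (T1) there is therefore a constant $C_0$ such that

$$\mathcal E(w')\ge-C_0\|w'\|_*-o(1)$$

for every sequence with $E_\varepsilon(\bar\varphi+w')$ bounded.

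Let $w'$ minimize $\mathcal E(\cdot)+(C_0+1)\|\cdot-w\|_*$ over $V$. Then

$$\mathcal E(w')+(C_0+1)\|w'-w\|_*\le\mathcal E(w)\le C\tau^2.\tag{3.19}$$

This bounds $E_\varepsilon(\bar\varphi+w')$ and then implies $\|w'\|_*\to0$. Minimality gives $|\langle G(w'),v\rangle|\le(C_0+1)\|v\|_*$ for all $v\in V$. So $G(w')$ is bounded in $V$, $w'\in W$, and $\bar\varphi+w'$ is regular.

Combining (3.19) with (3.13) for this sequence, we get $\|w'-w\|_*+\sigma^2=O(\tau^2)$. Proposition 3.2 now proves (a) for $w'$. It follows for $w$, because $\mathcal E(w')\le\mathcal E(w)$.

*Case 3: $\tau<\varepsilon^{11}$.* Since $F''\ge-1$, both $2\mathcal E(w)$ and $\langle G(w),w\rangle$ are at least $\varepsilon\|\nabla w\|^2-\varepsilon^{-1}\|w\|^2$. Using $\|w\|^2\le\|w\|_*\|w\|_V$, we get $\|w\|_V\le C\varepsilon^{-2}\tau$ under either hypothesis. In (b), elliptic regularity also gives $\|w\|_{H^2}\le C\varepsilon^{-4}\tau$.

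Put $\tilde\tau=\varepsilon^{11}$ and $\tilde w=\tilde\tau w/\tau$. The quadratic part of $\mathcal E$ and the linear part of $G$ scale exactly. For the remaining terms we use $\|\tilde w\|_V\le C\varepsilon^9$ and, in (b), $\|\tilde w\|_{H^2}\le C\varepsilon^7$ and $\|\bar\varphi\|_{W^{1,\infty}}\le C/\varepsilon$. They give

$$\frac{\mathcal E(\tilde w)}{\tilde\tau^2}-\frac{\mathcal E(w)}{\tau^2}=O(\varepsilon^4)\qquad\text{and, in (b),}\qquad\Big\|\frac{G(\tilde w)}{\tilde\tau}-\frac{G(w)}\tau\Big\|_V=O(\varepsilon).$$

Case 2, applied to $(\tilde w,\tilde\tau)$, ends the proof. $\square$

## 4. Feedback stabilization of the nonlinear system

For fixed $\varepsilon$ the feedback is a continuous affine perturbation. The usual Galerkin and energy arguments give, for data in $V\times H$, a unique global solution with

$$(\varphi,\theta)\in C([0,T];V\times H)\cap L^2(0,T;W\times V)\cap H^1(0,T;V'\times V')\quad\text{for all }T>0.$$

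Fix a family of functions $\bar\varphi\in W$, indexed by $(\varepsilon,a)$, with $\|\bar\varphi-U_{\varepsilon,a}\|_{H^3}\le Ce^{-c/\varepsilon}$. For $(w,\vartheta)\in W\times V$ with $\int_\Omega w=0$, put $\mu=G(w)-\gamma\vartheta$ and $u=K(w,\vartheta)$, and define $\dot w,\dot\vartheta\in V'$ by

$$(\dot w,\ \dot\vartheta+\gamma\dot w)=\mathcal F(w,\vartheta):=\Big(\Delta\mu,\ \Delta\vartheta+\sum_j u_jb_j\Big).\tag{4.1}$$

A dot will denote the derivative along this vector field. From (4.1) and (2.1),

$$\Big(\mathcal E(w)+\frac12\|\vartheta\|^2\Big)^{\textstyle\cdot}=-\|\nabla\mu\|^2-\|\nabla\vartheta\|^2+\sum_j u_j(b_j,\vartheta)_H,\tag{4.2}$$

$$\dot\xi_i=-\int_\Sigma G(w)\eta_i-\lambda_i(\vartheta,\psi_i)_H+(\mathsf Bu)_i.\tag{4.3}$$

Since $\xi_0=\int_\Omega\vartheta$, the last term in (4.2) is at most $\frac12\|\nabla\vartheta\|^2+C_1|\xi|^2$. Choose $C_*\ge C_1+1$ such that $\Lambda+2C_*\mathsf S>0$, and set

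$$\mathcal L=\mathcal E(w)+\frac12\|\vartheta\|^2+C_*\,\xi\cdot\mathsf S\xi,\qquad\mathcal D=\|w\|_*^2+\|\vartheta\|^2+|\mathcal E(w)|.$$

By (2.2), if $\int_\Sigma\eta=0$, $(\eta,\vartheta)\ne0$ and $\xi=\xi(\eta\delta_\Sigma,\vartheta)$, then

$$\tfrac12\langle J\eta,\eta\rangle+\tfrac12\|\vartheta\|^2+C_*\,\xi\cdot\mathsf S\xi>0.\tag{4.4}$$

**Proposition 4.1.** *There are $\rho_1,c,C>0$ with the following property. Let $(w,\vartheta)\in V\times H$, $\int_\Omega w=0$, and suppose that $\varepsilon$, $|a|$, $\|w\|_*$ and $\mathcal E(w)$ are at most $\rho_1$. Then*

$$c\mathcal D\le\mathcal L\le C\mathcal D.\tag{4.5}$$

*If moreover $(w,\vartheta)\in W\times V$ and $\tau^2=\|G(w)\|_V^2+\|w\|_*^2+\|\vartheta\|_V^2$, then*

$$\mathcal D\le C\tau^2,\qquad\dot{\mathcal L}\le-c\tau^2.\tag{4.6}$$

**Proof.** We argue by contradiction along sequences with $\rho_1\to0$, to which Theorem 3.1 applies.

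*Step 1.* Put $\tau_0^2=\|w\|_*^2+\|\vartheta\|^2$. Suppose that $\tau_0>0$ and $\mathcal L\le o(\tau_0^2)$. By Theorem 3.1(a), a subsequence satisfies $w/\tau_0\to\eta\delta_\Sigma$, $\vartheta/\tau_0\rightharpoonup\vartheta'$ in $H$, and

$$\tfrac12\langle J\eta,\eta\rangle+\tfrac12\lim\|\vartheta/\tau_0\|^2+C_*\,\xi'\cdot\mathsf S\xi'\le0,\qquad\xi'=\xi(\eta\delta_\Sigma,\vartheta').$$

By (4.4), $\eta=0$ and $\vartheta'=0$, and then $\|\vartheta\|/\tau_0\to0$. This contradicts the definition of $\tau_0$. So $\mathcal L\ge c\tau_0^2$. Since $|\mathcal L-\mathcal E(w)|\le C\tau_0^2$, (4.5) follows.

*Step 2.* The first inequality in (4.6) follows from Theorem 3.1(b). For the second, write (4.3) as $\dot\xi=-\Lambda\xi+\mathsf Bu+\mathcal R$. Along a subsequence,

$$w/\tau\to\eta\delta_\Sigma,\qquad G(w)/\tau\rightharpoonup g_0,\qquad\vartheta/\tau\rightharpoonup\vartheta',\qquad J\eta=g_0\text{ on }\Sigma .$$

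The first identity in (2.2) then shows that $\mathcal R=o(\tau)$. By (2.3) and (4.2),

$$\dot{\mathcal L}\le-\|\nabla\mu\|^2-\tfrac12\|\nabla\vartheta\|^2-|\xi|^2+o(\tau^2).$$

Suppose that $\dot{\mathcal L}\ge-o(\tau^2)$. Then $\vartheta/\tau\to0$ in $V$, $G(w)/\tau$ converges strongly in $V$ to a constant $g_0$, and $\xi(\eta\delta_\Sigma,0)=0$. Since $\langle J\eta,\eta\rangle=g_0\int_\Sigma\eta=0$, (4.4) gives $\eta=0$. Hence $g_0=0$, which contradicts the definition of $\tau$. $\square$

**Proof of Theorem 1.1.** *Step 1. The stationary state.* Take $\bar\varphi=U_{\varepsilon,a}$. We regard $\mathcal F$ as a map from $W\times V$ to $V'\times V'$, with first components of mean zero. The pair $(U_{\varepsilon,a}+w,\vartheta)$ is stationary exactly when

$$\mathcal F(w,\vartheta)=\big(-\Delta E_\varepsilon'(U_{\varepsilon,a}),0\big).$$

The right-hand side is $O(e^{-c/\varepsilon})$ by Lemma A1.

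We have $|\dot{\mathcal L}|\le C\tau\|\mathcal F(w,\vartheta)\|_{V'\times V'}$. So (4.6) gives $\tau\le C\|\mathcal F(w,\vartheta)\|_{V'\times V'}$ near the origin. Differentiating at the origin, and using elliptic estimates as in Case 3 above, we get

$$\|w\|_{H^3}+\|\vartheta\|_V\le C\varepsilon^{-5}\|\mathcal F'(0)(w,\vartheta)\|_{V'\times V'}.$$

The operator $\mathcal F'(0)$ is a compact perturbation of the triangular isomorphism $(w,\vartheta)\mapsto(-\varepsilon\Delta^2w-\gamma\Delta\vartheta,\ \Delta\vartheta-\vartheta)$. It is therefore invertible, and its inverse has norm at most $C\varepsilon^{-5}$. On the unit ball, $\|\mathcal F''\|\le C\varepsilon^{-2}$. The contraction principle proves (i).

*Step 2. Decay.* Now take $\bar\varphi=\varphi_\varepsilon$. The pair $(w,\vartheta)=(\varphi-\varphi_\varepsilon,\theta-\theta_\varepsilon)$ evolves by (4.1), and $\int_\Omega w=0$. As long as $\|w\|_*\le\rho_1$ and $\mathcal E(w)\le\rho_1$, Proposition 4.1 gives

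$$\frac{d\mathcal L}{dt}\le-k\mathcal L\ \text{ a.e.},\qquad\text{hence}\qquad\mathcal D(t)\le Ce^{-kt}\mathcal D(0).$$

By (T1), $\mathcal D(0)\to0$ as $\rho\to0$, uniformly over the admissible $\varepsilon$, $a$ and initial data. For small $\rho$, continuity shows that the two constraints are never reached. This proves (ii). $\square$

**Remark 4.2.** Suppose that the uncontrolled system has stationary states exponentially close to $U_{\varepsilon,a}$ in $H^3(\Omega)$. They can be used as set points in place of $U_{\varepsilon,a}$. Step 2 then applies unchanged, and the control tends to zero.

**Proof of Theorem 1.2.** Assume that (i) and (ii) hold. Take $a=0$ and $\bar\varphi=\varphi_\varepsilon$. Identities (4.2) and (4.3) remain valid for the given $b_j$ and $K$.

There are $Nd+1$ indices with $\lambda_i=0$. So a nontrivial combination $\sum z_i\psi_i$ over these indices is orthogonal to all $b_j$. Put $\Xi=\sum z_i\xi_i$ and $\eta_*=\sum z_i\eta_i$. Then

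$$J\eta_*=0,\qquad\frac{d\Xi}{dt}=-\int_\Sigma G(w)\eta_* .$$

Consider solutions with $\varepsilon\to0$ and $\mathcal D(0)\to0$. By (ii), Theorem 3.1 applies at any choice of times at which $w\in W$. With $\tau=\|G(w)\|_V+\|w\|_*$, it gives, uniformly for almost every $t$,

$$\Big|\frac{d\Xi}{dt}\Big|\le o(1)\tau,\qquad\tau\le C(\|\nabla G(w)\|+\|w\|_*).$$

For the first bound we use $\int_\Sigma g_0\eta_*=\langle J\eta,\eta_*\rangle=0$. For the second, a failure would produce $\eta=0$ and a nonzero constant $g_0$, contrary to $J\eta=g_0$.

By (4.2) and (ii), $\int_0^\infty\tau^2dt\le C\mathcal D(0)$. Hence, for every $T$,

$$|\Xi(0)|\le\big(Ce^{-kT/2}+o(1)\sqrt T\big)\mathcal D(0)^{1/2},$$

and so $\Xi(0)=o(\mathcal D(0)^{1/2})$.

The data $(w,\vartheta)=(0,\varepsilon)$ now force $z_0=0$. Write $\eta_*=-\mathbf v_j\cdot\mathbf n$ on the $j$-th sphere, with $\mathbf v_j\in\mathbb R^d$. Take $\theta_0=\theta_\varepsilon$ and $\varphi_0=U_{\varepsilon,a'}$, where $a'=(0,\varepsilon\mathbf v_1,\dots,\varepsilon\mathbf v_N)$.

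This translated profile has the same mass and energy as $U_{\varepsilon,0}$. Therefore $\mathcal E(w(0))=O(\varepsilon^\infty)$. Also $w(0)/\varepsilon\rightharpoonup2\eta_*\delta_\Sigma$ in $V'$. Thus $\mathcal D(0)=O(\varepsilon^2)$, while $\Xi(0)/\varepsilon\to2\sum z_i^2>0$. This is a contradiction. $\square$

**Proof of Corollary 1.3.** Apply Theorem 1.1 at each configuration of the path. By compactness, we find $0<\rho''\le\rho$ and configurations $D'=D_0,\dots,D_n=D$ with the following property. For each $i<n$, one of the resulting feedbacks admits all data $\rho''$-close to $D_i$, and all set points having the centers of $D_{i+1}$ and $|a_0|\le\rho''$.

If $\rho'$ is small, we can choose $a_0=O(\rho')$ to match the conserved mass. We use these feedbacks in succession. By (ii) and (T1), after a time independent of $\varepsilon$, the $i$-th one produces a state that is $\rho''$-close to $D_{i+1}$, provided $\rho'$ is small enough. The sources are bounded by (i) and (ii). $\square$

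## 5. Appendix

**Lemma A1.** *For small $\varepsilon$ and $a$, problem (1.4) has a solution $(U,\bar\mu)$, continuous in $a_0$, such that $|\bar\mu|\le C$ and $Q(t)=U(\varepsilon t)$ satisfies*

$$\|Q-q\|_{C^2(\mathbb R)}\le C\varepsilon,\qquad0<Q'(t)\le Ce^{-|t|}.$$

*In particular, $\|E_\varepsilon'(U_{\varepsilon,a})-\bar\mu\|_V\le Ce^{-c/\varepsilon}$. There are functions $P\in C^1(\mathbb R)$ and $\hat\kappa$ satisfying $P(U)=\varepsilon U'$, $\hat\kappa(U)=\kappa$ and (3.1). On $[-2,2]$ we have $|P-p|\le C\varepsilon$, $P'\to p'$ uniformly, and $\hat\kappa P$ is uniformly Lipschitz.*

**Proof.** The equation is

$$-Q''+\varepsilon\kappa(\varepsilon t)Q'+F'(Q)=\varepsilon\bar\mu .$$

The operator $-d^2/dt^2+F''(q)$ from $C_b^2(\mathbb R)$ to $C_b(\mathbb R)$ has kernel spanned by $q'$ and range $\{f:\int fq'=0\}$. Thus $(v,\ell)\mapsto-v''+F''(q)v-\ell$ is an isomorphism from $\{v:v(0)=0\}\times\mathbb R$ onto $C_b(\mathbb R)$. The contraction principle gives $Q$ and $\bar\mu$.

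For $|t|\ge\delta/\varepsilon$ the equation is autonomous and $Q$ stays near a saddle point. So $Q(\pm\infty)=\alpha_\pm$, where $F'(\alpha_\pm)=\varepsilon\bar\mu$. On any fixed interval $[-L,L]$ we have $Q'>0$ for small $\varepsilon$. Outside it, the same follows from the maximum principle for the differentiated equation.

The quotient $z=Q''/Q'$ solves

$$z'=F''(Q)+\varepsilon^2\kappa'+\varepsilon\kappa z-z^2,\qquad z(\pm\infty)=\mp\sqrt{F''(\alpha_\pm)}.$$

Comparison from $\pm\infty$ gives $z=\mp\sqrt2+O(e^{-L}+\varepsilon)$ for $\pm t\ge L$. Hence $z=-\sqrt2Q+o(1)$ uniformly, and $Q'\le Ce^{-|t|}$. The residual $E'_\varepsilon(U_{\varepsilon,a})-\bar\mu$ vanishes for $|r|\le\delta/2$ and is exponentially small elsewhere.

The relations in the statement define $P$ and $\hat\kappa$ on $(\alpha_-,\alpha_+)$. There $P'(Q)=z$ and $(\hat\kappa P)'=\hat\kappa P'+\varepsilon\kappa'(U^{-1})$. For $\pm(t-\alpha_\pm)\ge0$ put

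$$\hat\kappa(t)=0,\qquad P(t)=-\Big(2\int_{\alpha_\pm}^t(F'-\varepsilon\bar\mu)\Big)^{1/2}.$$

Since $\alpha_\pm=\pm1+O(\varepsilon)$, all the assertions follow. $\square$

The next proof adapts the gradient bound of [20] and the monotonicity argument of [16, 23]. We give it because we need the result up to $\Gamma$.

**Lemma A2.** *Let $\varphi$ be a regular sequence.*

*(i) $|\varphi|\le1+C\varepsilon^{1/2}$, and $\varphi(\varepsilon\,\cdot)$ is bounded in $C^{1,1/2}(\overline\Omega/\varepsilon)$.*

*(ii) $\varphi\to\varphi_*$ and $\varepsilon\nabla\varphi\to0$ uniformly on compact subsets of $\overline\Omega\setminus\Sigma$.*

*(iii) Let $x\to x_*\in\Sigma$ and $\varepsilon\le\varrho\to0$. There is a unit vector $\mathbf m$ such that, along a subsequence and for every $L>0$,*

$$\frac{\varrho^{1-d}}\varepsilon\int_{B(x,L\varrho)}|\varepsilon\nabla\varphi-p(\varphi)\mathbf m|^2\to0,\qquad\frac{\varrho^{1-d}}\varepsilon\int_{B(x,L\varrho)}p(\varphi)^2\to I(L).$$

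*Either $I\equiv0$, or $I(L)\ge L^{d-1}$ for large $L$.*

**Proof.** Put $f=E_\varepsilon'(\varphi)$. Integrals over balls are restricted to $\Omega$.

*Step 1. Pointwise bounds.* In $\Omega/\varepsilon$, solve $-\Delta z+z=\varepsilon f(\varepsilon\,\cdot)$ with the Neumann condition. Since $d\le3$, the right-hand side is $O(\varepsilon^{1/2})$ in $L^6$. So $\|z\|_{C^{1,1/2}}\le C\varepsilon^{1/2}$.

The function $v=\varphi(\varepsilon\,\cdot)-z$ solves $\Delta v=F'(v+z)-z$. The maximum principle and elliptic estimates give (i). They also give $\Delta v=F'(v)+O(\varepsilon^{1/2})$ in $C^1$.

Let $\beta=\varepsilon^{1/4}$, and let $\zeta$ be bounded in $C^2$ with $\partial_\nu\zeta=1$ on $\Gamma/\varepsilon$. Consider

$$\Pi=\tfrac12|\nabla v|^2-F(v)+\tfrac\beta2v^2-C_1\varepsilon\zeta .$$

The curvatures of $\Gamma/\varepsilon$ are $O(\varepsilon)$. So $\partial_\nu\Pi<0$ for large $C_1$, and $\Pi$ has an interior maximum.

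If $|\nabla v|\ge\varepsilon^{1/2}$ at that point, then $\nabla\Pi=0$ implies $|D^2v|^2\ge(F'(v)-\beta v)^2-C\varepsilon^{1/2}$. Hence

$$0\ge\Delta\Pi\ge\beta|\nabla v|^2-\beta vF'(v)-C\varepsilon^{1/2}\ge\beta|\nabla v|^2-C\varepsilon^{1/2}.$$

In either case $\max\Pi\le C\varepsilon^{1/4}$. Thus the discrepancy $\varsigma=\frac\varepsilon2|\nabla\varphi|^2-F(\varphi)/\varepsilon$ satisfies $\varsigma\le C\varepsilon^{-3/4}$.

*Step 2. The integrated discrepancy.* Put $\alpha=\varepsilon^{1/12}$. Where $|\varphi|\le1-\alpha$, Step 1 gives $\varsigma\le C\alpha e$.

Let $\Phi(t)=t-\operatorname{sgn}t$ for $|t|\ge1-\alpha$, and let $\Phi$ be linear in between. Then $\Phi^2\le C\Phi F'$ and $\Phi^2\le CF$. We test the equation $E_\varepsilon'(\varphi)=f$ with $\Phi(\varphi)$ times the square of a cutoff between $B(x,\varrho)$ and $B(x,2\varrho)$. This bounds the integral of $\varepsilon|\nabla\varphi|^2$ over $B(x,\varrho)\cap\{|\varphi|>1-\alpha\}$, and we obtain

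$$\int_{B(x,\varrho)}\varsigma_+\le C\Big(\alpha+\frac\varepsilon\varrho\Big)\int_{B(x,2\varrho)}e+C\varepsilon\int_{B(x,2\varrho)}f^2.$$

The last integral is at most $C\varrho^{2d/3}\le C\varrho^{d-1}$ for $\varrho\le1$.

*Step 3. Almost monotonicity.* Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set

$$\Theta(x,\varrho)=\varrho^{1-d}\int_\Omega\psi(|x'-x|/\varrho)\,e\,dx'.$$

If $B(x,\varrho)\subset\Omega$, use $\mathbf v=\psi(|x'-x|/\varrho)(x'-x)$ in (1.5). With $t=|x'-x|/\varrho$,

$$\mathsf T:\nabla\mathbf v\ge((d-1)\psi+t\psi')e-\psi\varsigma .$$

The right-hand side of (1.5) is bounded by $C\int_{B(x,\varrho)}(|f|+\varrho|\nabla f|)\le C\varrho^{d-1/2}$.

If $x\in\Gamma$, replace $x'-x$ by a field that is tangent to $\Gamma$, vanishes at $x$, and has gradient $I+O(|x'-x|)$. In both cases, for small $\varrho\ge\varepsilon$,

$$\varrho\,\partial_\varrho\Theta(x,\varrho)\ge-C\Big(\alpha+\frac\varepsilon\varrho+\varrho\Big)\Theta(x,4\varrho)-C\varrho^{1/2}.$$

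Let $L$ be large and $\varrho'$ small, with $B(x,\varrho')\subset\Omega$ or $x\in\Gamma$. We integrate and absorb the supremum of $\Theta$ over $[L\varepsilon,\varrho']$. For $L\varepsilon\le\varrho\le\varrho'$,

$$\Theta(x,\varrho)\le\Theta(x,\varrho')+C\Big(\alpha|\log\varepsilon|+\frac1L+\varrho'\Big)\Theta(x,4\varrho')+C\sqrt{\varrho'}.\tag{5.1}$$

*Step 4. Proof of (ii).* Let $x\to x_*\in\overline\Omega\setminus\Sigma$. First assume that $x_*\in\Omega$, or that $x\in\Gamma$ along the sequence. Then (T1) and (5.1) show that $\Theta(x,\varrho)\to0$ whenever $L\varepsilon\le\varrho\to0$.

In the remaining case, let $\ell=\operatorname{dist}(x,\Gamma)\to0$. We apply the preceding conclusion at the nearest boundary point, with radius $10\max(\ell,L\varepsilon)$. If $\ell>L\varepsilon$, we then apply (5.1) at $x$ with $\varrho'=\ell$.

In all cases $\varepsilon^{-d}\int_{B(x,\varepsilon)}F(\varphi)\to0$. By (i), $|\varphi(x)|\to1$ and $\varepsilon\nabla\varphi(x)\to0$. Continuity and the $L^1$ convergence determine the sign.

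*Step 5. Proof of (iii).* By (T1) and (5.1), for large $L$,

$$\limsup\Theta(x,L\varrho)\le c_0\int_{\mathbb R^{d-1}}\psi(|x'|)\,dx'+\frac CL.\tag{5.2}$$

The functions $\varphi(x+\varrho\,\cdot)$ solve the same equation with parameter $\varepsilon/\varrho$ and right-hand side $\varrho f(x+\varrho\,\cdot)$. The latter tends to zero in $H^1_{\rm loc}(\mathbb R^d)$.

If $\varepsilon/\varrho$ has a positive limit, a subsequence converges in $C^1_{\rm loc}$ to an entire solution. By (5.2) and (T2), this solution is $\pm1$ or a planar profile. The assertion follows, since $c_0\varpi>1$.

If $\varepsilon/\varrho\to0$, apply (T3) with $s\in(3/2,2)$. By (5.2), the limit varifold has density at most one at infinity. By the monotonicity formula and Allard's theorem [2], it is zero or a hyperplane of multiplicity one. In the first case the assertion holds with $I\equiv0$.

In the second case the phases on the two sides differ, because the density is odd. Let $\mathbf m$ be the unit normal pointing into the phase $+1$. We have

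$$\frac1{2\varepsilon}|\varepsilon\nabla\varphi-p(\varphi)\mathbf m|^2=e-\mathbf m\cdot\nabla\int_0^\varphi p .$$

After rescaling, the two terms on the right have the same distributional limit. This proves the first convergence in (iii). It also shows that $p(\varphi)^2/\varepsilon$ and $e$ have the same rescaled limit, which gives the second. $\square$

## References

[1] E. Acerbi, N. Fusco, M. Morini, Minimality via second variation for a nonlocal isoperimetric problem, Comm. Math. Phys. 322 (2013).

[2] W. K. Allard, On the first variation of a varifold, Ann. of Math. 95 (1972).

[3] B. Azmi, M. Fritz, S. S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn–Hilliard equations, arXiv:2411.04018.

[4] V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn–Hilliard type system for phase separation, J. Differential Equations 262 (2017); arXiv:1606.09230.

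[5] G. Caginalp, The dynamics of a conserved phase field system: Stefan-like, Hele-Shaw, and Cahn–Hilliard models as asymptotic limits, IMA J. Appl. Math. 44 (1990).

[6] X. Chen, Spectrum for the Allen–Cahn, Cahn–Hilliard, and phase-field equations for generic interfaces, Comm. Partial Differential Equations 19 (1994).

[7] O. Chugreeva, F. Otto, M. G. Westdickenberg, Optimal relaxation to a planar interface in the Mullins–Sekerka problem, arXiv:1709.04833.

[8] M. Cicalese, G. P. Leonardi, A selection principle for the sharp quantitative isoperimetric inequality, Arch. Ration. Mech. Anal. 206 (2012).

[9] P. Colli, G. Gilardi, I. Munteanu, Stabilization of a linearized Cahn–Hilliard system for phase separation by proportional boundary feedbacks, arXiv:1811.12662.

[10] J.-M. Coron, E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004).

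[11] L. De Luca, M. Goldman, M. Strani, A gradient flow approach to relaxation rates for the multi-dimensional Cahn–Hilliard equation, arXiv:1802.08082.

[12] H. Egger, M. Fritz, K. Kunisch, S. S. Rodrigues, On feedback stabilisation for the Cahn–Hilliard equation and its numerical approximation, arXiv:2504.21150.

[13] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[14] J. Fischer, T. Laux, T. M. Simon, Convergence rates of the Allen–Cahn equation to mean curvature flow: a short proof based on relative entropies, SIAM J. Math. Anal. 52 (2020).

[15] B. Geshkovski, D. Maity, Control of the Stefan problem in a periodic box, arXiv:2203.03012.

[16] J. E. Hutchinson, Y. Tonegawa, Convergence of phase interfaces in the van der Waals–Cahn–Hilliard theory, Calc. Var. Partial Differential Equations 10 (2000).

[17] V. Julin, M. Morini, F. Oronzio, E. Spadaro, A sharp quantitative Alexandrov inequality and applications to volume preserving geometric flows in 3D, arXiv:2406.17691.

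[18] S. Luckhaus, L. Modica, The Gibbs–Thompson relation within the gradient theory of phase transitions, Arch. Rational Mech. Anal. 107 (1989).

[19] F. Maggi, D. Restrepo, Uniform stability in the Euclidean isoperimetric problem for the Allen–Cahn energy, arXiv:2202.11583.

[20] L. Modica, A gradient bound and a Liouville theorem for nonlinear Poisson equations, Comm. Pure Appl. Math. 38 (1985).

[21] L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Rational Mech. Anal. 98 (1987).

[22] F. Otto, M. G. Reznikoff, Slow motion of gradient flows, J. Differential Equations 237 (2007).

[23] Y. Tonegawa, A diffused interface whose chemical potential lies in a Sobolev space, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 4 (2005).

[24] R. Triggiani, On the stabilizability problem in Banach space, J. Math. Anal. Appl. 52 (1975).

[25] K. Wang, A new proof of Savin's theorem on Allen–Cahn equations, J. Eur. Math. Soc. 19 (2017); arXiv:1401.6480.

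[26] E. Witten, Supersymmetry and Morse theory, J. Differential Geom. 17 (1982).
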